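\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\al}{\alpha}
\newcommand{\ve}{\varepsilon}
\newcommand{\gJ}{\nabla J}
\newcommand{\D}{\mathcal{D}}
\newcommand{\IP}[2]{\langle #1 , #2 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Convergence Rates for Stochastic Gradient Descent:\\
Analytic and Semialgebraic Functions Attain the Convex Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the almost sure rate at which Stochastic Gradient Descent
(SGD) converges on a nonconvex objective function $J(\cdot)$ that need not
satisfy the Polyak-{\L}ojasiewicz condition.
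For convex functions the optimal rate is $t^{-1/2}$, and it improves to
$t^{-p/(2p-2)}$ when $J(\cdot)$ grows like the $p$-th power of the distance
to its minimizer.
For nonconvex functions, the {\L}ojasiewicz inequality yields only
$t^{-1/3}$ and $t^{-p/(3p-4)}$.
First, it is shown that the last iterate of plain SGD attains the convex
exponents, up to an arbitrarily small loss, on every real analytic or
semialgebraic function with a Lipschitz gradient and compact level sets.
The noise must have a fourth moment, and no smaller moment suffices.
We also find the exact exponents when the noise is biased and its variance is
unbounded in time.
Second, it is shown that the {\L}ojasiewicz inequality alone cannot give this
result: for some functions that satisfy it, the exponent $p/(3p-4)$ is sharp.
The main tool is a deterministic energy inequality.
It states that, on an analytic or semialgebraic function, diffusive
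perturbations accumulate almost no energy over long periods of time.
\end{abstract}

\section{Introduction}\label{sec:Intro}

Suppose that $J : \R^d \to \R$ is to be minimized, and that its gradient can be
measured only with error.
The \textbf{Stochastic Gradient Descent (SGD)} method is the recursion
\begin{equation}\label{eq:sgd}
\theta_{t+1} = \theta_t - \al_t h_{t+1} ,
\end{equation}
in which $\al_t > 0$ is a step size and $h_{t+1}$ is a random approximation of
$\gJ(\theta_t)$.
Karandikar and Vidyasagar \cite{KV} analyze \eqref{eq:sgd} when $h_{t+1}$ is
biased and its variance grows with $t$.
Under a condition of Kurdyka-{\L}ojasiewicz type, they prove that
$J(\theta_t)$ tends to the global minimum almost surely, with no rate.
Under the Polyak-{\L}ojasiewicz (PL) condition they also obtain a rate.
For unbiased noise of bounded variance, its exponent is that of strongly convex
functions.
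Thus nonconvexity costs nothing within the PL class.

The PL condition fails at a degenerate minimum, such as that of $\theta^4$.
The inequalities of {\L}ojasiewicz \cite{Loja} and Kurdyka \cite{Kurdyka} were
designed for such points, and they hold for all analytic and all semialgebraic
functions.
We ask whether nonconvexity still costs nothing for these functions.
The known bounds suggest otherwise.
At an isolated minimum with quartic growth, for instance, they give the exponent
$1/2$, while the convex exponent is $2/3$.

We show that nonconvexity does cost nothing here.
The loss in the known bounds is caused by a ratchet effect: a valley with
infinitely many small twists can turn zero-mean noise into a steady uphill drift.
The {\L}ojasiewicz inequality permits such valleys.
We prove that analytic and semialgebraic functions admit no effect of this kind,
in any dimension and whatever their singularities.

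Section \ref{sec:Contrib} lists the results, and Section \ref{sec:Review} contains
the assumptions and a review of earlier work.
Section \ref{sec:Lifts} constructs some Lipschitz vector fields.
These are used in Section \ref{sec:Energy} to prove a general energy inequality,
from which the rates for SGD are deduced in Section \ref{sec:SGD}.
Section \ref{sec:Sharp} shows that the rates and the hypotheses are sharp.
Section \ref{sec:Conc} records some open problems.

\section{Contributions of the Paper}\label{sec:Contrib}

The results apply to ``tame'' functions, a class that contains all real analytic
and all semialgebraic functions.
In this summary the level sets of $J(\cdot)$ are compact, and ``exponent $\nu$''
means that every rate $o(t^{-\lambda})$ with $\lambda < \nu$ is attained almost
surely, for suitable polynomial step sizes.
\begin{enumerate}
\item For every tame function and unbiased noise with bounded fourth moment,
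$J(\theta_t)$ converges to a critical value, and $|\gJ(\theta_t)|^2$ to zero, with
exponent $1/2$.
At a strict local minimizer with growth of order $p$, the exponent is $p/(2p-2)$.
These are the optimal exponents of stochastic \textit{convex} optimization.
\item If the bias is $O(t^{-\gamma})$ and the size of the noise is $O(t^\delta)$,
both exponents are multiplied by $\min \{ 1 - 2\delta , 2\gamma \}$
(Theorem \ref{thm:rate} and Corollary \ref{cor:best}).
This covers methods that use only function evaluations.
At a minimizer of order $p$, our bound is exact for each choice of the step size
exponent (Example \ref{ex:sharp}).
\item Tameness cannot be replaced by the {\L}ojasiewicz inequality.
For each $p > 2$, there is a function on $\R^3$ that satisfies this inequality, and
for which the previously known exponent $p/(3p-4)$ cannot be improved, even for
bounded noise (Theorem \ref{thm:ratchet}).
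\item The rates follow from a deterministic result, Theorem \ref{thm:energy}.
The usual descent estimate allows a perturbation of strength $\ve$ to inject energy
$O(\ve T)$ in time $T$.
For tame functions, we replace this by $O(\ve T^\sigma)$ for any $\sigma > 0$.
\end{enumerate}

\section{Review of SGD for Nonconvex Optimization}\label{sec:Review}

\subsection{Preliminaries}\label{ssec:prelim}

The Euclidean norm is written $|\cdot|$.
The letters $C$ and $c$ denote positive constants that may change from line to line.
The standing assumptions on the objective function are:
\begin{enumerate}
\item[(S1)] $J(\cdot)$ has a gradient that is $L$-Lipschitz on $\R^d$.
\item[(S2)] The infimum of $J(\cdot)$ is finite, and is normalized to be zero.
\end{enumerate}
Let $E_t$ denote expectation conditional on $\theta_0, h_1 , \ldots , h_t$, and put
\[
b_t = E_t(h_{t+1}) - \gJ(\theta_t) , \quad \zeta_{t+1} = h_{t+1} - E_t(h_{t+1}) .
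\]
We assume that there are constants $\mu_t = O(t^{-\gamma})$ and $M_t = O(t^\delta)$,
where $\gamma > 0$ and $0 \leq \delta < 1/2$, such that
\begin{enumerate}
\item[(N1)] $|b_t| \leq \mu_t [ 1 + |\gJ(\theta_t)| ]$,
\item[(N2)] $E_t ( |\zeta_{t+1}|^4 ) \leq M_t^4 [ 1 + J(\theta_t) ]^2$.
\end{enumerate}
For unbiased measurements one may take $\gamma = 1$.
The step sizes are deterministic, with
\begin{equation}\label{eq:steps}
\al_t = \Theta ( t^{-(1-\phi)} ) , \quad
0 < \phi < \min \{ 1/2 - \delta , \gamma \} .
\end{equation}

This is the noise model and the range of $\phi$ in \cite{KV}, except that (N2)
concerns the fourth moment.
It implies the second moment bound
$E_t(|\zeta_{t+1}|^2) \leq M_t^2 [1 + J(\theta_t)]$ used there.
It is proved in \cite[Section 6]{KV} that, under (S1), (S2), (N1) and this second
moment bound, $J(\theta_t)$ converges almost surely to a finite limit $J_\infty$,
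provided that $\al_t^2$, $\al_t \mu_t$ and $\al_t^2 M_t^2$ are summable.
The summability follows from \eqref{eq:steps}.
In particular, the iterates are almost surely bounded when $J(\cdot)$ has compact
level sets.

\subsection{Classes of Functions}\label{ssec:classes}

A point $z$ is a \textbf{minimizer of order $p$}, where $2 \leq p < \infty$, if
\begin{equation}\label{eq:growth}
J(\theta) - J(z) \geq c |\theta - z|^p \mbox{ for all $\theta$ near $z$} .
\end{equation}
The \textbf{{\L}ojasiewicz inequality} with exponent $\beta \in [1/2,1)$ holds at $z$ if
\begin{equation}\label{eq:loja}
|\gJ(\theta)| \geq c |J(\theta) - J(z)|^\beta \mbox{ for all $\theta$ near $z$} .
\end{equation}
The case $\beta = 1/2$ is the local PL condition.
At a strict local minimizer, \eqref{eq:loja} implies \eqref{eq:growth} with
$\beta = 1 - 1/p$, by the usual bound on the length of gradient trajectories.

Recall that an o-minimal structure is a collection of subsets of the spaces $\R^n$,
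called \textbf{definable} sets.
It contains the semialgebraic sets, it is closed under first-order definitions, and
its members in $\R$ are finite unions of points and intervals.
A function is definable if its graph is.
The structure is \textbf{polynomially bounded} if each definable $f : \R \to \R$ is
bounded by a polynomial near $+\infty$.
See \cite{vdD-book,vdDM}.

\begin{definition}
The function $J(\cdot)$ is \textbf{tame} if its restrictions to closed balls are
definable in some polynomially bounded o-minimal structure.
\end{definition}

The globally subanalytic sets form such a structure \cite{vdDM}.
Hence real analytic functions and continuous semialgebraic functions are tame,
as are their sums, products and compositions.
An example is the squared loss, on a finite data set, of a neural network with
analytic activations.
Every strict local minimizer of a tame function has some finite order $p$.

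We use three standard facts about definable sets, and one theorem on Lipschitz maps.
\begin{enumerate}
\item[(F1)] \textit{Cell decomposition} \cite{vdD-book,vdDM}.
A definable set is a finite union of $C^2$ submanifolds, called cells, each definably
$C^2$-diffeomorphic to an open subset of some $\R^n$.
The boundary of a definable subset of $\R^n$ has dimension less than $n$.
Definable functions are piecewise $C^1$.
In a definable family, the number of pieces is bounded.
\item[(F2)] \textit{Definable choice} \cite{vdD-book}.
From each member of a definable family of nonempty sets one can select a point, as a
definable function of the parameter.
\item[(F3)] \textit{Hausdorff limits} \cite{vdD-limit,LS}.
Suppose that a sequence of nonempty compact sets of dimension at most $n$, all from
one definable family, converges in the Hausdorff metric.
Then its limit is definable and has dimension at most $n$.
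\item[(F4)] \textit{Finiteness principle} (Fefferman and Shvartsman \cite{FS}).
Let a nonempty compact convex set $F(y) \subset \R^d$ be given for each point $y$ of
a metric space.
Suppose that on every subset with at most $2^d$ points there is a $K$-Lipschitz map
$Z$ with $Z(y) \in F(y)$.
Then there is a $C_d K$-Lipschitz map with this property on the whole space, where
$C_d \geq 1$ depends only on $d$.
\end{enumerate}
We apply (F4) only to finite spaces.
There the sets $F(y)$ may be closed and unbounded, since they can be intersected with
a large ball.

\subsection{Known Bounds on the Rates of Convergence}

In this subsection the noise is unbiased and has bounded variance.
For convex functions the minimax rate is $t^{-1/2}$ \cite{NY}.
Under growth of order $p$ it is $t^{-p/(2p-2)} = t^{-1/(2\beta)}$ \cite{RS,JN}.

For nonconvex functions that satisfy a {\L}ojasiewicz inequality, the best exponent
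known to us for SGD is
\[
\frac{1}{4\beta - 1} = \frac{p}{3p-4} ,
\]
which tends to $1/3$ as $\beta \to 1$.
See \cite{Fontaine,Fatkhullin} for bounds in expectation, and \cite{Weissmann} for
almost sure bounds.
Polynomially growing noise is considered in \cite{Wegrzyn}.
The exponent $1/(2\beta)$ is reached in \cite{Fatkhullin} by a variance-reduced
method, which must evaluate one smooth random sample at two points.
No such oracle is assumed here.
SGD on analytic and related functions is studied in \cite{Tadic,DK,QMM}.
In those papers the geometry of $J(\cdot)$ enters through \eqref{eq:loja}, and
Theorem \ref{thm:ratchet} shows that this inequality cannot give the convex exponents.

Several ingredients of our proof have precedents.
Stratifications are used to prove chain rules along absolutely continuous curves in
\cite{BDLS,DDKL}.
The curves below are not known to be absolutely continuous, and the function varies
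in a family with no common Lipschitz bound.
Lipschitz vector fields adapted to a singular set go back to \cite{Mostowski,Parusinski}.
Bounds like Lemma \ref{lem:log} occur in that theory \cite{NV}, and Lipschitz
stratifications are applied to subgradient sequences in \cite{LaiSong}.
The grouping of iterates into blocks of unit time follows \cite{Tadic,QMM}.
The dyadic summation in Lemma \ref{lem:avg} is that of Young \cite{Young}, and the
idea of rescaling at the worst scale is familiar from regularity theory \cite{Simon}.

\section{Lipschitz Vector Fields for Tame Functions}\label{sec:Lifts}

Fix a tame $C^1$ function $J(\cdot)$ and a closed ball $B$.
We need estimates that hold uniformly over all rescalings of $J(\cdot)$.
For a parameter $a = (z,\rho,\ell,e)$ with $z \in \R^d$, $\ell \in \R$ and
$\rho, e > 0$, let
\begin{equation}\label{eq:family}
G_a(y) = \frac{J(z + \rho y) - \ell}{e} , \quad B_a = \{ y : z + \rho y \in B \} .
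\end{equation}
The restrictions of $G_a$ and $\nabla G_a$ to $B_a$ form definable families.

\begin{definition}
Let $q = (x,u)$ and $v = (\xi,\chi)$ belong to $\R^d \times \R$, and let
$S \subset B_a$ be finite.
A \textbf{$K$-lift} of $(q,v)$ to $S$ is a $K$-Lipschitz map
$Z : S \cup \{ x \} \to \R^d$ such that
\begin{equation}\label{eq:lift}
Z(x) = \xi , \quad
| \IP{Z(y)}{\nabla G_a(y)} - \chi | \leq K | G_a(y) - u | , \; \forall y \in S .
\end{equation}
The pair $(q,v)$ is \textbf{$K$-good} for $a$ if it has a $K$-lift to every
$S \subset B_a$ with at most $2^d$ points.
\end{definition}

Thus a lift extends a motion of the point $q$ to a motion along the graph of $G_a$.
Goodness is a definable condition on $(a,q,v,K)$, and it is preserved when $K$
increases.
Two more properties will be used.
\begin{enumerate}
\item[(G1)] If each $(q,v_i)$ is $K$-good, then $(q, \sum c_i v_i)$ is
$K \sum |c_i|$-good, because lifts can be added.
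\item[(G2)] A $K$-good pair has a $C_d K$-lift to \textit{every} finite $S \subset B_a$.
This follows from (F4), because \eqref{eq:lift} confines each value of $Z$ to a closed
convex set.
\end{enumerate}

The first lemma is the only place where polynomial boundedness is needed.

\begin{lemma}\label{lem:log}
Let $\{ f_\pi \}$ be a definable family of functions from $(0,1)$ to $\R$, and let
$\epsilon > 0$.
Then there is a $K$ such that, for every $\pi$, outside a set of measure at most
$\epsilon$, the function $f_\pi$ is differentiable and $|f_\pi'| \leq K |f_\pi|$.
\end{lemma}

\begin{proof}
Suppose not.
By (F1) there is an $\epsilon' > 0$ with the following property.
For every $K$ there exist $\pi$ and $r$ such that, on $[r,r+\epsilon']$, the function
$f_\pi$ is $C^1$, does not vanish, and satisfies $|f_\pi'| > K |f_\pi|$.
By (F2), we may choose $\pi$ and $r$ as definable functions of $K$.
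The larger of $f_\pi(r+\epsilon')/f_\pi(r)$ and its reciprocal is then a definable
function of $K$ that is at least $\exp(K \epsilon')$.
This contradicts polynomial boundedness.
\end{proof}

\begin{lemma}\label{lem:curve}
Let $\{ q_\pi \}$ be a definable family of $C^1$ curves from $(0,1)$ to $\R^{d+1}$,
and let $\epsilon > 0$.
Then there is a $K$ such that, for all $a$ and $\pi$, the set of $r$ for which
$(q_\pi(r), q_\pi'(r))$ is not $K$-good for $a$ has measure at most $\epsilon$.
\end{lemma}

\begin{proof}
Write $q_\pi = (x,u)$, and call the set in question $I(a,\pi,K)$.
For $r \in I(a,\pi,K)$, use (F2) to select points $y_1(r) , \ldots , y_{2^d}(r) \in B_a$,
not necessarily distinct, to which there is no $K$-lift.
The selection is definable in $(a,\pi,K,r)$.
Consider the coordinates of $y_i - y_j$ and of $y_i - x$, and the functions
$G_a(y_i) - u$, all extended by zero outside $I(a,\pi,K)$.
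These are finitely many definable families, with parameters $(a,\pi,K)$.
By Lemma \ref{lem:log} there is a $K_0$, \textit{independent of these parameters},
such that outside a set of measure at most $\epsilon$, each of these functions $f$ is
differentiable and satisfies $|f'| \leq K_0 |f|$.

Now take $K = K_0$.
If $I(a,\pi,K)$ had measure larger than $\epsilon$, it would have an interior point $r$
at which
\[
|y_i' - y_j'| \leq K |y_i - y_j| , \quad |y_i' - x'| \leq K |y_i - x| , \quad
| \IP{y_i'}{\nabla G_a(y_i)} - u' | \leq K | G_a(y_i) - u | .
\]
Then $Z(y_i) = y_i'$, $Z(x) = x'$ is well-defined and is a $K$-lift.
This contradicts the choice of the $y_i$.
\end{proof}

We draw two consequences.
The first is a substitute for the inequality
$\IP{\theta - z}{\gJ(\theta)} \geq J(\theta) - J(z)$ of convex analysis.

\begin{lemma}\label{lem:star}
For each $z \in \R^d$ and $\ell \in \R$ there exist $K, E_0 > 0$ such that the following
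holds.
For every $E \in (0,E_0)$ and every finite $S \subset B$, there is a $K$-Lipschitz map
$Z : S \cup \{ z \} \to \R^d$ with
\[
Z(z) = 0 , \quad \IP{Z(\theta)}{\gJ(\theta)} \geq E - K | J(\theta) - \ell - E | , \;
\forall \theta \in S .
\]
\end{lemma}

\begin{proof}
Take $a$ with $G_a = J$ and $B_a = B$.
Apply Lemma \ref{lem:curve}, with $\epsilon = 1/2$, to the curves
$r \mapsto (z , \ell + \pi (1+r))$, $\pi > 0$.
By (G1), there is a $K$ such that the set of $E$ for which $((z,\ell+E),(0,E))$ is
$K$-good meets every interval $(\pi,2\pi)$.
This set is definable, so it contains an interval $(0,E_0)$.
Now apply (G2).
\end{proof}

The second consequence concerns a map $q(\cdot)$ that has no regularity at all.

\begin{lemma}\label{lem:generic}
Let $\{ a_k \}$ be a sequence of parameters, let $Y \subset \R$ be uncountable, and
let $q : Y \to \R^{d+1}$ be any map.
Then there exist a $C^2$ submanifold $\Gamma \subset \R^{d+1}$, a point $s \in Y$, a
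sequence $s_l \in Y \setminus \{ s \}$, and a constant $K$ such that:
\begin{enumerate}
\item $s_l \to s$ and $q(s_l) \to q(s)$, and $\Gamma$ contains $q(s)$ and every $q(s_l)$.
\item There are infinitely many $k$ such that $(q(s),v)$ is $K|v|$-good for $a_k$, for
every vector $v$ tangent to $\Gamma$ at $q(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n$ be the least dimension of a definable set whose preimage under $q$ is
uncountable.
By (F1), some cell $\Gamma$ of dimension $n$ has an uncountable preimage.
Every uncountable subset of a Euclidean space contains one of its accumulation points.
Applying this to the graph of $q$, we see that every uncountable subset of
$q^{-1}(\Gamma)$ contains points $s, s_l$ as in Item 1.
So it is enough to show that Item 2 holds for uncountably many $s \in q^{-1}(\Gamma)$,
with $K$ depending on $s$.
This is trivial if $n = 0$, so assume that $n \geq 1$.

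Let $\Psi$ be a definable $C^2$ parametrization of $\Gamma$ by an open subset of $\R^n$.
That subset contains a closed cube $Q$ such that $q^{-1}(\Psi(Q))$ is uncountable.
Let $N(k,K)$ be the set of $r \in Q$ such that, for some $i$, the pair
$(\Psi(r), \partial_i \Psi(r))$ is not $K$-good for $a_k$.
Apply Lemma \ref{lem:curve} to the images of the coordinate segments in $Q$.
By Fubini's theorem,
\begin{equation}\label{eq:vol}
\lim_{K \to \infty} \sup_k \mbox{vol} \, N(k,K) = 0 .
\end{equation}
Let $N_\infty$ be the set of $r$ such that, for every $K$, we have $r \in N(k,K)$ for
all large $k$.

We claim that $N_\infty$ lies in a definable subset of $Q$ of dimension less than $n$.
We may assume that $N_\infty$ is nonempty.
Let $r_1, r_2, \ldots$ be dense in it.
For each $m$, choose $k_m$ such that $N(k_m,m)$ contains $r_1 , \ldots , r_m$.
By \eqref{eq:vol}, the distance from each fixed $r_i$ to the boundary of $N(k_m,m)$
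tends to zero.
These boundaries are nonempty compact subsets of $Q$ of dimension less than $n$, and
they belong to one definable family.
A subsequence of them has a Hausdorff limit.
This limit contains every $r_i$, and hence $N_\infty$.
The claim now follows from (F3).

By the minimality of $n$, the set $q^{-1}(\Psi(N_\infty))$ is countable.
Hence $q(s) \in \Psi(Q \setminus N_\infty)$ for uncountably many $s$.
By (G1), Item 2 holds for each such $s$.
\end{proof}

\section{A New Energy Inequality for Perturbed Gradient Descent}\label{sec:Energy}

There is no randomness in this section.
We assume that (S1) holds with $L \leq 1/100$.
This is only a choice of the unit of time, since one can divide $J(\cdot)$ by a
constant and multiply the step sizes by the same constant.
Fix a closed ball $B$ and a number $\sigma \in (0,1)$.

\begin{definition}
Let $\ve > 0$.
An \textbf{$\ve$-orbit} is a finite sequence of points $\theta_j \in B$ that satisfies
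\begin{equation}\label{eq:orbit}
\theta_{j+1} = \theta_j - \al_j \gJ(\theta_j) + w_{j+1} - w_j , \quad
|w_{j'} - w_j|^2 \leq \ve \max \{ 1 , \tau_{j'} - \tau_j \}^{1+\sigma} , \;
\forall j < j' ,
\end{equation}
where $\tau_{j+1} - \tau_j = \al_j > 0$.
It is equipped with indices $j_0 < j_1 < \cdots$, called \textbf{nodes}, which include
the first and the last index, and satisfy $1 \leq \tau_{j_{m+1}} - \tau_{j_m} \leq 2$.
\end{definition}

We refer to $j_m$ as node $m$.
For nodes $m < n$, write
\[
X_m = \theta_{j_m} , \quad U_m = J(X_m) , \quad W_m = w_{j_m} , \quad
T_{mn} = \tau_{j_n} - \tau_{j_m} ,
\]
\[
\D(m,n) = U_n - U_m + \frac{|X_n - X_m|^2}{2 T_{mn}} .
\]
For an exact gradient flow, the analog of $\D(m,n)$ is nonpositive.
So $\D(m,n)$ measures the energy supplied by the perturbation.

\begin{theorem}\label{thm:energy}
Suppose that $J(\cdot)$ is tame.
Then there is a constant $C_1 \geq 1$, depending only on $J(\cdot)$, $B$ and $\sigma$,
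such that for every $\ve > 0$, every $\ve$-orbit, and all nodes $m < n$,
\begin{equation}\label{eq:energy}
\D(m,n) \leq C_1 \ve \, T_{mn}^\sigma .
\end{equation}
\end{theorem}

\textbf{Remark:}
Condition \eqref{eq:orbit} asks the accumulated perturbation to grow barely faster
than the square root of time, as a martingale does.
Apart from this, the perturbation may be chosen adversarially.

Two lemmas precede the proof, and neither uses tameness.
The first is the usual descent estimate.

\begin{lemma}\label{lem:block}
Every $\ve$-orbit satisfies $\D(m,n) \leq 4 \ve T_{mn}$.
Moreover, for $j_m \leq j \leq j_{m+1}$,
\begin{equation}\label{eq:block}
|\theta_j - X_m|^2 + |\gJ(\theta_j)|^2 + |J(\theta_j) - U_m|
\leq C ( |X_{m+1} - X_m|^2 + \ve ) ,
\end{equation}
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Put $\Delta = X_{m+1} - X_m$, $g = \gJ(X_m)$, $h = T_{m,m+1} \in [1,2]$ and
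$\omega = 2 \sqrt{\ve}$.
Let $R$ be the maximum of $|\theta_j - X_m|$ over $j_m \leq j \leq j_{m+1}$.
Summing \eqref{eq:orbit} gives $R \leq 2(|g| + LR) + \omega$, so that
$R \leq 3|g| + 2\omega$.
It also gives
\[
|\Delta + hg| \leq 2LR + \omega \leq 0.06 |g| + 1.04 \omega .
\]
Hence $|g| \leq 1.1 |\Delta| + 1.2 \omega$, and \eqref{eq:block} follows from (S1).
Further, $|\Delta + hg| \leq 0.07 |\Delta| + 1.2 \omega$.
Therefore
\[
h (U_{m+1} - U_m) \leq \IP{hg}{\Delta} + L |\Delta|^2
\leq - 0.92 |\Delta|^2 + 1.2 \omega |\Delta| \leq - \frac{|\Delta|^2}{2} + \omega^2 ,
\]
and so $\D(m,m+1) \leq 4 \ve$.
By the Cauchy-Schwarz inequality, $\D(m,n) \leq \sum_{i=m}^{n-1} \D(i,i+1)$.
The first claim follows, since $n - m \leq T_{mn}$.
\end{proof}

The second lemma says that a bound on $\D$ at all smaller scales allows a Lipschitz
vector field to be treated as a constant.

\begin{lemma}\label{lem:avg}
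Consider an $\ve$-orbit, nodes $m < n$, and a number $A \geq \ve$.
Suppose that $\D(m',n') \leq A T_{m'n'}^\sigma$ whenever $m \leq m' < n' \leq n$.
Put $T = T_{mn}$ and
\[
\eta = |U_n - U_m| + A T^\sigma , \quad
P = \sum_{j=j_m}^{j_n - 1} \al_j \gJ(\theta_j) = - (X_n - X_m) + W_n - W_m .
\]
Then, with $C$ depending only on $\sigma$:
\begin{enumerate}
\item $|X_n - X_m|^2 + |P|^2 \leq C \eta T$, and
$|J(\theta_j) - U_m| + |\gJ(\theta_j)|^2 \leq C \eta$ for $j_m \leq j \leq j_n$.
\item If $Z$ is a $K$-Lipschitz map from $\{ \theta_j : j_m \leq j \leq j_n \}$ to
$\R^d$, and $X$ is either $X_m$ or $X_n$, then
\begin{equation}\label{eq:avg}
\Big| \sum_{j=j_m}^{j_n - 1} \al_j \IP{Z(\theta_j)}{\gJ(\theta_j)} - \IP{Z(X)}{P} \Big|
\leq C K \eta T .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For $m \leq i \leq n$, the hypothesis gives
$U_n - AT^\sigma \leq U_i \leq U_m + AT^\sigma$.
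It also gives
\begin{equation}\label{eq:incr}
|X_{n'} - X_{m'}|^2 \leq 2 T_{m'n'} ( U_{m'} - U_{n'} + A T_{m'n'}^\sigma ) .
\end{equation}
Item 1 follows from these bounds, \eqref{eq:orbit} and \eqref{eq:block}.
By Item 1, it suffices to prove Item 2 for $X = X_m$.

Let $\mathcal{P}_k$ be the partition of $[m,n]$ at the nodes $m + i 2^k$.
Let $V_k$ be the sum, over its intervals $[m',n']$, of
$|X_{n'} - X_{m'}|^2 + |W_{n'} - W_{m'}|^2$.
If $2^k \leq n - m$, there are at most $2T/2^k$ intervals, each of duration at most
$2^{k+1}$.
The parenthesis in \eqref{eq:incr} is nonnegative, so we may replace $T_{m'n'}$ by
$2^{k+1}$ there.
The differences of $U$ then telescope, and we obtain
\begin{equation}\label{eq:Vk}
V_k \leq C ( 2^k |U_n - U_m| + A 2^{k\sigma} T ) .
\end{equation}

For an interval $[m',n']$, let $P(m',n')$ be the analog of $P$, and put
\[
\mathcal{E}(m',n') =
\sum_{j=j_{m'}}^{j_{n'} - 1} \al_j \IP{Z(\theta_j) - Z(X_{m'})}{\gJ(\theta_j)} .
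\]
For $m' < i < n'$ we have
\[
\mathcal{E}(m',n') = \mathcal{E}(m',i) + \mathcal{E}(i,n')
+ \IP{Z(X_i) - Z(X_{m'})}{P(i,n')} .
\]
So the sum of $\mathcal{E}$ over $\mathcal{P}_{k+1}$ differs from its sum over
$\mathcal{P}_k$ by at most $CKV_k$.
By \eqref{eq:block}, its sum over $\mathcal{P}_0$ has modulus at most $CK(V_0 + \ve T)$.
Adding \eqref{eq:Vk} over all $k$ with $2^k \leq n - m \leq T$ gives
$|\mathcal{E}(m,n)| \leq CK \eta T$, because $\sigma > 0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:energy}]
For an $\ve$-orbit, let $A$ be the maximum of $\D(m,n)/T_{mn}^\sigma$.
If the theorem is false, there is a sequence of orbits, indexed by $k$, along which
$A/\ve \to \infty$.
We mostly suppress $k$.
After shortening each orbit, we may assume that the maximum is attained at its first
node $0$ and its last node $n$.
Put $T = T_{0n}$.
Lemma \ref{lem:block} gives $A/\ve \leq 4 T^{1-\sigma}$, so $T \to \infty$.

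\textit{Step 1: Rescaling.}
Let
\[
e = A T^\sigma + \frac{|X_n - X_0|^2}{T} , \quad \rho = \sqrt{eT} , \quad
a_k = (X_0 , \rho , U_0 , e) .
\]
For $s \in [0,1]$, let $m(s)$ be the last node with $T_{0,m(s)} \leq sT$, where
$T_{00} = 0$.
Define
\[
x_k(s) = \frac{X_{m(s)} - X_0}{\rho} , \quad
u_k(s) = \frac{U_{m(s)} - U_0}{e} = G_{a_k}(x_k(s)) .
\]
Both vanish at $s = 0$.
Since $\D(0,n) = AT^\sigma$, we have
\begin{equation}\label{eq:ends}
|x_k(1)| \leq 1 , \quad u_k(1) + |x_k(1)|^2 \geq 1/2 .
\end{equation}
The definition of $A$ now gives $-2 \leq u_k \leq 1$, and for $s < s'$,
\begin{equation}\label{eq:moduli}
u_k(s') - u_k(s) \leq (s' - s + 2/T)^\sigma , \quad
|x_k(s') - x_k(s)|^2 \leq 8 (s' - s + 2/T) .
\end{equation}
Also, all increments of $w$ are at most $\rho \sqrt{\ve/A} = o(\rho)$.

Pass to a subsequence along which $x_k \to x$ uniformly, and $u_k$ converges on the
rationals.
By the one-sided bound in \eqref{eq:moduli}, the limit on the rationals has left and
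right limits everywhere.
These agree outside a countable set, and where they agree, \eqref{eq:moduli} forces
$u_k(s)$ to converge.
So along a further subsequence, $u_k \to u$ at every point of $[0,1]$.
The limits satisfy \eqref{eq:ends}, and \eqref{eq:moduli} without the term $2/T$.

\textit{Step 2: An uncountable set of times at which energy is gained.}
Let
\[
\Phi(s) = u(s) + 2 \IP{x(1)}{x(s)} - ( |x(1)|^2 + 1/4 ) s .
\]
Then $\Phi(0) = 0$, and $\Phi(1) \geq 1/4$ by \eqref{eq:ends}.
For $0 < r < 1/4$, put $s(r) = \inf \{ s : \Phi(s) \geq r \}$.
For $s < s'$ we have $\Phi(s') - \Phi(s) \leq (s'-s)^\sigma + 6 \sqrt{s'-s}$.
Using this on both sides of $s(r)$ shows that $\Phi(s(r)) = r$.
Thus $\Phi$ is strictly increasing on the uncountable set $Y = \{ s(r) : 0 < r < 1/4 \}$.

Apply Lemma \ref{lem:generic} to the retained parameters $a_k$, the set $Y$, and the
map $q = (x,u)$.
With $\Gamma, s, s_l, K$ as given there, put
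\[
h_l = s_l - s , \quad \Delta x_l = x(s_l) - x(s) , \quad \Delta u_l = u(s_l) - u(s) ,
\quad g_l = \Delta x_l / h_l .
\]
The first three of these tend to zero.
We make no assumption that $g_l$ is bounded.

\textit{Step 3: A constraint on tangent vectors.}
We claim that every $v = (\xi,\chi)$ tangent to $\Gamma$ at $q(s)$ satisfies
\begin{equation}\label{eq:tangent}
| \chi + \IP{\xi}{g_l} | \leq C K |v| \, ( |\Delta u_l| + |h_l|^\sigma ) , \; \forall l ,
\end{equation}
where $C$ depends only on $d$ and $\sigma$.
Fix $l$, and take a large $k$ as in Item 2 of Lemma \ref{lem:generic}.
Consider the part of the $k$-th orbit between the nodes $m(s)$ and $m(s_l)$.
Let $T'$ be its duration, and let $\eta$ and $P$ be as in Lemma \ref{lem:avg}.
By (G2), the pair $(q(s),v)$ has a $C_d K |v|$-lift $Z$ to the rescaled points
$y_j = (\theta_j - X_0)/\rho$ of this part.
Apply \eqref{eq:avg} to the map $\theta_j \mapsto Z(y_j)$, and divide by $\rho$.
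Since $\nabla G_{a_k}(y_j) = (T/\rho) \gJ(\theta_j)$ and $\rho^2 = eT$, this gives
\[
\Big| \sum_j \frac{\al_j}{T} \IP{Z(y_j)}{\nabla G_{a_k}(y_j)} - \IP{Z(x_k(s))}{P/\rho} \Big|
\leq C K |v| \, \frac{\eta}{e} \, \frac{T'}{T} .
\]
By \eqref{eq:lift} and Item 1 of Lemma \ref{lem:avg}, each inner product in the sum
differs from $\chi$ by at most $CK|v| ( \eta/e + |u_k(s) - u(s)| )$.
As $k \to \infty$,
\[
\frac{T'}{T} \to |h_l| , \quad \frac{P}{\rho} \to - |h_l| g_l , \quad
Z(x_k(s)) \to \xi , \quad \limsup \frac{\eta}{e} \leq |\Delta u_l| + |h_l|^\sigma .
\]
Dividing by $|h_l|$ proves \eqref{eq:tangent}.

\textit{Step 4: The contradiction.}
The vector $(0,1)$ is not tangent to $\Gamma$ at $q(s)$, since otherwise
\eqref{eq:tangent} would fail for large $l$.
Hence $|\Delta u_l| = O(|\Delta x_l|)$.
Because $\Gamma$ is $C^2$, the orthogonal projection $v_l$ of $(\Delta x_l, \Delta u_l)$
onto the tangent space satisfies
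\[
v_l = (\Delta x_l , \Delta u_l) + O(|\Delta x_l|^2) .
\]
Insert $v_l$ in \eqref{eq:tangent}, and divide by $|h_l|$.
The result is
\[
\frac{\Delta u_l}{h_l} = - |g_l|^2 + o(1) ( |g_l| + |g_l|^2 ) .
\]
Therefore
\[
\frac{\Phi(s_l) - \Phi(s)}{s_l - s}
= - | g_l - x(1) |^2 - \frac{1}{4} + o(1) ( |g_l| + |g_l|^2 ) ,
\]
which is negative for large $l$.
But $\Phi$ is increasing on $Y$.
This contradiction proves the theorem.
\end{proof}

\section{Rates of Convergence of Stochastic Gradient Descent}\label{sec:SGD}

We now return to the recursion \eqref{eq:sgd}.
Recall from Section \ref{ssec:prelim} that $J_\infty = \lim J(\theta_t)$ exists almost
surely.

\begin{theorem}\label{thm:rate}
Suppose that $J(\cdot)$ is tame, and that (S1), (S2), (N1), (N2) and \eqref{eq:steps}
hold.
Then the following statements are true for almost every sample path.
\begin{enumerate}
\item If $\{ \theta_t \}$ is bounded, then
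\begin{equation}\label{eq:rate}
| J(\theta_t) - J_\infty | + |\gJ(\theta_t)|^2 = o(t^{-\lambda})
\end{equation}
for every $\lambda < \phi$.
\item If $\theta_t$ converges to a minimizer of order $p$, then \eqref{eq:rate} holds
for every $\lambda < \nu_p$, where
\begin{equation}\label{eq:nup}
\nu_p = \min \left\{ \frac{\phi p}{p-2} , \; 1 - \phi - 2\delta , \;
\frac{\gamma p}{p-1} \right\} .
\end{equation}
The first term is omitted when $p = 2$.
\end{enumerate}
\end{theorem}

\textbf{Remarks:}
\begin{enumerate}
\item The three terms in \eqref{eq:nup} come from the noise-free dynamics, the
variance, and the bias.
The improvement is in the second term, which does not depend on $p$.
The noise raises $J(\cdot)$ by about $\al_t M_t^2$, just as it does for a quadratic
function.
With \eqref{eq:loja} alone, this level can be $(\al_t M_t^2)^{1/(2\beta)}$.
\item In Item 1, the critical points may be non-isolated, and need not be minimizers.
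\end{enumerate}

\begin{proof}
\textit{Step 1: The size of the perturbation.}
Put $\tau_j = \sum_{t<j} \al_t$ and $w_j = - \sum_{t<j} \al_t (b_t + \zeta_{t+1})$, and
let $\kappa_N = N^{\phi - 1 + 2\delta}$.
We claim that almost surely, for every $\epsilon > 0$, all large $N$, and all
$N \leq j < j' \leq 4N$,
\begin{equation}\label{eq:noise}
|w_{j'} - w_j|^2 \leq C N^{4\epsilon} \kappa_N \max \{ 1 , \Lambda \}
+ C N^{-2\gamma} \Lambda^2 , \quad \Lambda := \tau_{j'} - \tau_j .
\end{equation}
Here $C$ may depend on the sample path.
Note that $\Lambda \leq C N^\phi$.

The sequence $J(\theta_t)$ is bounded, and $|\gJ|^2 \leq 2LJ$ by (S1) and (S2).
So by (N1), the bias contributes at most the last term of \eqref{eq:noise}.
For the other term, it suffices to treat $\zeta_{t+1} 1_{\{ J(\theta_t) \leq R \}}$ for
each integer $R$, and to treat rational $\epsilon$.
Thus we may assume that $E_t(|\zeta_{t+1}|^4) \leq C t^{4\delta}$ with a
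deterministic $C$.

Replace $\zeta_{t+1}$ by zero when its norm exceeds $t^{\delta + 1/4 + \epsilon}$.
By the Borel-Cantelli lemma, this changes only finitely many terms.
The truncated variable has a conditional mean of norm at most $C t^{\delta - 3/4}$.
These means contribute at most $C N^{\delta - 3/4} \Lambda \leq C \sqrt{\kappa_N \Lambda}$
to $|w_{j'} - w_j|$.
What remains is a martingale with total conditional variance at most $C \kappa_N \Lambda$.
Since $\phi < 1/2$, its increments are bounded by
\[
C N^{\phi - 1 + \delta + 1/4 + \epsilon} \leq C N^\epsilon \sqrt{\kappa_N} .
\]
Freedman's inequality \cite{Freedman} says that a real martingale starting at zero,
with increments bounded by $b$ and total conditional variance at most $V$, exceeds $r$
with probability at most $\exp(-r^2/(2V + 2br))$.
Hence the norm of our martingale exceeds
$N^{2\epsilon} (\kappa_N \max \{ 1, \Lambda \})^{1/2}$ with probability at most
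$2d \exp(-c N^\epsilon)$.
This is summable over $j$, $j'$ and $N$, which proves \eqref{eq:noise}.

\textit{Step 2: Two inequalities on a window.}
The rest of the proof is deterministic.
Fix a sample path that satisfies \eqref{eq:noise} and stays in a ball $B$.
Normalize $L$ as in Section \ref{sec:Energy}, and choose nodes once and for all,
starting from an index after which $\al_t \leq 1$.
For Item 1, let $\beta = 1$ and $z = 0$.
For Item 2, let $\beta = 1 - 1/p$ and let $z$ be the limit.
In both cases,
\begin{equation}\label{eq:dist}
|\theta_t - z| \leq C ( J(\theta_t) - J_\infty )^{1-\beta}
\end{equation}
whenever $t$ is large and $J(\theta_t) > J_\infty$.
Choose
\[
0 < \lambda < \lambda' < \min \{ \phi/(2\beta - 1) , \; 1 - \phi - 2\delta , \;
\gamma/\beta \} .
\]
The minimum equals $\nu_p$ in Item 2, and it equals $\phi$ in Item 1, by
\eqref{eq:steps}.
Since $\lambda$ is arbitrary, it is enough to prove \eqref{eq:rate} with $O$ in place
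of $o$.
Fix $\sigma = \epsilon > 0$ with $5 \epsilon < 1 - \phi - 2\delta - \lambda'$.

Let $N$ be large, let $m < n$ be nodes whose indices lie in $[N,4N]$, and put $T = T_{mn}$.
By \eqref{eq:noise}, the iterates between these nodes form an $\ve$-orbit with
$\ve = C ( N^{4\epsilon} \kappa_N + N^{-2\gamma} T^{1-\sigma} )$.
By Theorem \ref{thm:energy}, Lemma \ref{lem:avg} applies with $A = C_1 \ve$, and
\begin{equation}\label{eq:rise}
U_n - U_m \leq A T^\sigma \leq F(T) := C ( N^{-\lambda'} + N^{-2\gamma} T ) .
\end{equation}

Next, suppose that $E := U_m - J_\infty$ is positive.
It is small, because $N$ is large.
Take the map $Z$ of Lemma \ref{lem:star}, with $\ell = J_\infty$ and with $S$ the set of
iterates in the window.
By Item 1 of Lemma \ref{lem:avg}, we have $\IP{Z}{\gJ} \geq E - C\eta$ on $S$.
So \eqref{eq:avg} gives $(E - C\eta) T \leq K |X_m - z| \, |P| + C \eta T$.
Using \eqref{eq:dist} and $|P| \leq C \sqrt{\eta T}$, we get
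\begin{equation}\label{eq:fall}
E \leq C \big( \eta + E^{1-\beta} \sqrt{\eta/T} \big) , \quad \mbox{where }
\eta \leq |U_n - U_m| + F(T) .
\end{equation}

\textit{Step 3: Contraction.}
Put $T^* = 3 N^{\lambda(2\beta - 1)}$, and observe that
\begin{equation}\label{eq:Tstar}
T^* \log N = o(N^\phi) , \quad F(T^*) = o(N^{-\lambda}) .
\end{equation}
Each of the index ranges $[N,2N]$ and $[3N,4N]$ has duration at least $c N^\phi$.

Let node $m$ have its index in $[N,3N]$, and suppose that
$E = U_m - J_\infty \geq N^{-\lambda}$.
Let $n$ be the first node with $T = T_{mn} \geq E^{1-2\beta}$.
Then $T \leq 3 E^{1-2\beta} \leq T^*$, so the index of $n$ is at most $4N$.
Moreover,
\[
F(T)/E \leq C ( N^{\lambda - \lambda'} + N^{2\beta\lambda - 2\gamma} ) = o(1) .
\]
Now \eqref{eq:fall} reads $E \leq C(\eta + \sqrt{\eta E})$, so that $\eta \geq cE$.
Hence $|U_n - U_m| \geq c_0 E$ for large $N$, where $c_0 \in (0,1)$ does not depend on $N$.
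By \eqref{eq:rise}, this change cannot be an increase.
Therefore
\begin{equation}\label{eq:contract}
U_n - J_\infty \leq (1 - c_0) ( U_m - J_\infty ) .
\end{equation}

Start at the first node after index $N$, and move forward as follows until index $3N$
is passed.
If $U_m - J_\infty \geq N^{-\lambda}$, jump to the node $n$ in \eqref{eq:contract}.
Otherwise, move to node $m+1$.
After $O(\log N)$ jumps we reach a node with $U_m - J_\infty < N^{-\lambda}$.
By \eqref{eq:Tstar}, this happens before index $2N$.
By \eqref{eq:rise} and \eqref{eq:contract}, all nodes visited afterwards satisfy
$U_m - J_\infty \leq 2 N^{-\lambda}$.
Each node with index in $[2N,3N]$ comes at most $T^*$ units of time after one of these.
By \eqref{eq:rise} and \eqref{eq:Tstar}, it satisfies $U_m - J_\infty \leq 3 N^{-\lambda}$.
Thus $U_m - J_\infty \leq C j_m^{-\lambda}$ for all large $m$.

\textit{Step 4: The lower bound, and the remaining iterates.}
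In Item 2 we have $U_m \geq J_\infty$ for large $m$.
In Item 1, apply \eqref{eq:rise} from a node of index $N$ to the first node of index at
least $2N$.
The increase is at most $C(N^{-\lambda'} + N^{\phi - 2\gamma}) \leq C N^{-\lambda}$,
because $\gamma > \phi > \lambda$.
Iterating this and summing gives $J_\infty - U_m \leq C j_m^{-\lambda}$.
So in both cases $|U_m - J_\infty| = O(j_m^{-\lambda})$.
Finally, Item 1 of Lemma \ref{lem:avg}, with $n = m+1$, gives the required bound on
$|J(\theta_j) - J_\infty|$ and $|\gJ(\theta_j)|^2$ for $j_m \leq j \leq j_{m+1}$.
\end{proof}

Next we optimize the step sizes, for functions of the kind studied in \cite{KV}.

\begin{corollary}\label{cor:best}
In addition to the hypotheses of Theorem \ref{thm:rate}, suppose that $J(\cdot)$ has
compact level sets, and that all its stationary points are global minimizers.
Put $\nu = \min \{ 1 - 2\delta , 2\gamma \}$.
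Then $J(\theta_t) = o(t^{-\lambda})$ almost surely in each of the following cases.
\begin{enumerate}
\item $\lambda < \nu/2$, and $\phi$ is chosen in $(\lambda , \nu/2)$.
\item The minimizer is unique and has order $p > 2$, and
\[
\phi = \nu \, \frac{p-2}{2p-2} , \quad \lambda < \nu \, \frac{p}{2p-2} .
\]
\item The minimizer is unique and has order $2$, $\lambda < \nu$, and $\phi$ is
small enough.
\end{enumerate}
\end{corollary}

\begin{proof}
The iterates are bounded and $\gJ(\theta_t) \to 0$.
So all limit points are global minimizers, and $J_\infty = 0$.
Condition \eqref{eq:steps} says that $0 < \phi < \nu/2$, which holds in each case.
In Case 2, the first term of \eqref{eq:nup} equals $\nu p/(2p-2)$, and the other two
are no smaller.
Cases 1 and 3 are immediate.
\end{proof}

For unbiased noise with bounded $M_t$, we have $\nu = 1$.
The exponents then compare as follows.
\begin{center}
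\begin{tabular}{l|ccc}
 & Convex, optimal & Nonconvex, known & Tame, this paper \\ \hline
Minimizer of order $4$ & $2/3$ & $1/2$ & $2/3$ \\
Minimizer of order $p$ & $p/(2p-2)$ & $p/(3p-4)$ & $p/(2p-2)$ \\
No bound on the degeneracy & $1/2$ & $1/3$ & $1/2$
\end{tabular}
\end{center}

\textbf{Remark:}
Suppose that $h_{t+1}$ is built from noisy function values with increment $c_t$, so
that $\mu_t = O(c_t^k)$ and $M_t = O(1/c_t)$, as in \cite[Section 6]{KV}.
The choice $c_t = t^{-1/(2k+2)}$ gives $\nu = k/(k+1)$ in Corollary \ref{cor:best}.
For $p = 2$, this is the classical exponent for smooth strongly convex functions
\cite{PT}.
The exponent obtained in \cite{KV} under the PL condition is $k/(k+2)$.

\section{Sharpness of the Rates and of the Hypotheses}\label{sec:Sharp}

In this section $p > 2$ and $\al_t = \al_0 (t+1)^{-(1-\phi)}$, with $\al_0 \leq 1/2$.
Let $f$ be the even convex function with $f(0) = 0$ and $f'(x) = \min \{ x^{p-1} , x \}$
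for $x \geq 0$.

\begin{example}\label{ex:sharp}
Let $J(x,y) = f(x) + y^2/2$.
This function is convex, it is semialgebraic when $p$ is rational, and its minimizer has
order $p$.
We show that $\nu_p$ in \eqref{eq:nup} cannot be increased.
\begin{enumerate}
\item With no noise and $0 < x_0 < 1$, we have $x_{t+1}^{2-p} \leq x_t^{2-p} + C \al_t$.
Hence $J(\theta_t) \geq c \, t^{-\phi p/(p-2)}$.
\item Add independent Gaussian noise of variance $t^{2\delta}$ to the second coordinate
of the gradient.
Then $y_t$ is Gaussian, with variance at least $c \, t^{\phi - 1 + 2\delta}$.
So $J(\theta_t)$ is not $o(t^{-(1-\phi-2\delta)})$.
\item Suppose that the third term of \eqref{eq:nup} is the smallest, so that
$\gamma - \phi \leq \gamma/(p-1)$.
Use the bias $-t^{-\gamma}$ in the first coordinate.
If $x_t = o(t^{-\gamma/(p-1)})$, then eventually $x_{t+1} - x_t \geq \al_t t^{-\gamma}/2$.
Summing from $t$ to infinity gives $|x_t| \geq c \, t^{\phi - \gamma}$, a contradiction.
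\end{enumerate}
The fourth moment is also needed.
Let $2 \leq r < 4$, and let the noise in the second coordinate be $\pm t^{1/r}$ with
probability $1/(2t)$ each, and zero otherwise, independently over $t$.
Its $r$-th moment is one.
Infinitely many jumps occur, so $J(\theta_t) \geq c \, t^{-(2 - 2\phi - 2/r)}$ infinitely
often.
When $\phi$ is close to $1/2$, we have $2 - 2\phi - 2/r < \phi$, and Item 1 of
Theorem \ref{thm:rate} fails.
\end{example}

Our last result shows that tameness is essential.
The mechanism, transport by state-dependent noise, is known in physics from
\cite{Buttiker}.

\begin{theorem}\label{thm:ratchet}
For each $p > 2$ there is a function $J : \R^3 \to \R$ with the following properties.
\begin{enumerate}
\item It satisfies (S1) and (S2), and has compact level sets.
Its only stationary point is the origin, where \eqref{eq:growth} and \eqref{eq:loja}
hold with $\beta = 1 - 1/p$.
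\item For every $\phi \in (0,1)$ and every small enough $\al_0$, there exist an initial
point and an unbiased noise with $|\zeta_{t+1}| \leq 1$ such that, almost surely,
\[
\limsup_{t \to \infty} \, t^{p/(3p-4)} J(\theta_t) > 0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\theta = (x,y) \in \R \times \mathbb{C}$.
Let $\epsilon > 0$ be small.
In this proof, $C$ and the constants in $O(\cdot)$ do not depend on $\epsilon$.
For $x > 0$, put
\[
\rho(x) = \epsilon^{-2} x^{p-1} , \quad \omega(x,y) = y^2 e^{-i \psi(x)} , \quad
\mbox{where } \psi' = 1/\rho .
\]
Choose $x_* \in (0,1)$ such that $\rho' \leq \epsilon^2$ on $(0,x_*]$.
There we also have $\rho \leq \epsilon^2 x$ and $0 \leq \rho \rho'' \leq 1$.
Let $\kappa : [0,\infty) \to [0,1]$ be smooth, equal to one on $[0,2]$ and to zero on
$[3,\infty)$.
Define $H = 0$ for $x \leq 0$, and
\[
H = \kappa(|y|/\rho) \, \kappa(3x/x_*) \, \mbox{Re} \, \omega \; \mbox{ for } x > 0 ,
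\qquad J = f(x) + |y|^2/2 + \epsilon H .
\]
The function $H$ is smooth away from the origin, with $|H| \leq |y|^2$,
$|\nabla H| \leq C|y|$ and $|\nabla^2 H| \leq C$.
Hence $\gJ$ is Lipschitz.
For small $\epsilon$, we have $f(x) + |y|^2/4 \leq J \leq f(x) + |y|^2$ and
$|\gJ| \geq (|f'(x)| + |y|)/2$.
Item 1 follows.

If $\phi \leq (p-2)/(3p-4)$, start on the axis $y = 0$ and use no noise.
Then Item 2 follows as in Item 1 of Example \ref{ex:sharp}.
So assume that $\phi > (p-2)/(3p-4)$, and start at $(x_0,0)$ with $x_0 > 0$ small.

Suppose that the current point is $(x,y)$, and write $\rho = \rho(x)$ and
$\al = \al_t \leq \epsilon$.
Let $(x',y')$ be the result of an exact gradient step.
If $\rho \leq \sqrt{\al}$ and $|y| \leq \rho/2$, let the next point be
$(x' , y' \pm \sqrt{\al} \rho n)$, with a fair random sign, where
$n^2 e^{-i\psi(x')} = -i$.
Otherwise, let it be $(x',y')$.
The noise is unbiased, and its norm is either $\rho/\sqrt{\al} \leq 1$ or zero.

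We first check that the iterates stay in the region $0 < x \leq x_*/2$, $|y| \leq \rho(x)$.
In this region both cutoffs equal one, and
\[
\partial_x J = \epsilon^2 \rho + \epsilon \, \mbox{Im} \, \omega / \rho , \quad
\nabla_y J = y + \epsilon \nabla_y \mbox{Re} \, \omega .
\]
Thus $|x' - x| \leq \al \rho$, $|\rho(x') - \rho| \leq \epsilon^2 \al \rho$ and
$|y'| \leq (1 - \al/2)|y|$.
So both kinds of step preserve the conditions $x > 0$ and $|y| \leq \rho(x)$.
A step without noise does not increase $J$, and a step with noise ends at a point where
$|y| \leq \rho(x) \leq 2\sqrt{\al_0}$.
If $\al_0$ and $x_0$ are small, then $J$ stays below $f(x_*/2)$, and $x \leq x_*/2$ is
preserved as well.

Now define
\[
S = x - \epsilon R , \quad R = \frac{2 \, \mbox{Im} \, \omega + |y|^2}{4 \rho(x)} .
\]
For $0 < x \leq x_*$ and $|y| \leq 2\rho$, we have $|R| \leq C\rho$, $|\nabla R| \leq C$
and $|\nabla^2 R| \leq C/\rho$.
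In particular, $x/2 \leq S \leq 2x$.
By the Cauchy-Riemann equations, $\nabla_y \mbox{Re} \, \omega$ and
$\nabla_y \mbox{Im} \, \omega$ are orthogonal.
Together with homogeneity in $y$, this gives
\[
\IP{\nabla_y R}{\nabla_y J}
= \frac{\mbox{Im} \, \omega}{\rho} + \frac{|y|^2}{2\rho} + O(\epsilon \rho) .
\]
The terms in $\mbox{Im} \, \omega$ cancel in $\IP{\nabla S}{\gJ}$, and Taylor's theorem
yields
\[
S(x',y') - S(x,y) = \al \epsilon \Big( \frac{|y|^2}{2\rho} + O(\epsilon \rho) \Big) .
\]
Since $R$ is a quadratic form in $y$, the random sign, when it is used, adds
$\al \epsilon \rho^2/(4\rho(x'))$ to the conditional mean of $S$.
Hence whenever $\rho \leq \sqrt{\al}$, and whether or not $|y| \leq \rho/2$, the
increment $\Delta S$ satisfies
\[
E_t (\Delta S) \geq \al \epsilon \rho/10 , \quad
|\Delta S| \leq C \sqrt{\al} \rho \leq S/2 .
\]
As $\rho/S \leq 2\epsilon^2$, it follows that
\[
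E_t \Big( \frac{1}{S + \Delta S} \Big)
\leq \frac{1}{S} - \frac{E_t(\Delta S)}{S^2} + \frac{2 E_t(|\Delta S|^2)}{S^3}
\leq \frac{1}{S} .
\]

Fix $t_1$, and stop the process at the first time $t \geq t_1$ with
$\rho(x_t) > \sqrt{\al_t}$.
The stopped process $1/S(\theta_t)$, $t \geq t_1$, is a nonnegative supermartingale,
so it is almost surely bounded.
If the process were never stopped, we would have $x_t \to 0$ and
$1/S(\theta_t) \to \infty$.
Since $t_1$ is arbitrary, almost surely $\rho(x_t) > \sqrt{\al_t}$ infinitely often.
At these times,
\[
J(\theta_t) \geq f(x_t) \geq c \, t^{-(1-\phi)p/(2p-2)} \geq c \, t^{-p/(3p-4)} ,
\]
which proves Item 2.
\end{proof}

\section{Conclusions}\label{sec:Conc}

We have shown that the agreement between nonconvex and convex rates, found in \cite{KV}
under the PL condition, extends to analytic and semialgebraic functions with degenerate
minima.
The rates hold almost surely for the last iterate, and they allow for bias and for
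unbounded variance.
They rest on an energy inequality that is valid for tame functions, and they cannot be
derived from the {\L}ojasiewicz inequality.
The noise enters only through the bound \eqref{eq:noise} on its partial sums.
So the same rates hold under any other noise model that gives this bound, on sample
paths where the iterates are bounded and $J(\theta_t)$ converges.

Some questions remain open.
When the limit is not an isolated minimizer, we obtain the general convex exponent, but
we do not identify the best exponent for a given function.
The constant in Theorem \ref{thm:energy} comes from a compactness argument, so the proof
says nothing about its dependence on the dimension, or on the degree of a polynomial.
It is also natural to ask whether, for martingale noise, the factor $T^\sigma$ can be
replaced by a power of $\log T$.
Finally, the Lipschitz continuity of the gradient is used in Theorem \ref{thm:energy}
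only on windows of unit duration, which suggests looking for a version of the
inequality for nonsmooth functions.

\end{document}
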